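# Limits of Input-Switched Output Prediction for Bilinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supervisory predictor for a bilinear system partitions the control domain, assigns a local model to each subset, and learns which partition and models to use. Chasparis and Natschläger showed that such a scheme finds the best combination in its library. We determine how accurate that combination can be. We consider sampled, uniformly exponentially stable systems with one control and one output that satisfy a generic irreducibility condition. The controls are i.i.d. with a bounded density, and the measured disturbances and measurement noise are white and Gaussian. We allow any measurable partition of the entire control history into $K$ subsets. A local model may be any linear model, or any function of the past outputs, the past disturbances and a fixed number of recent controls. The models do not share a state. We prove that the smallest excess mean-square error is $\exp\{-(2+o(1))\sqrt{\Gamma\log K}\}$, where $-\Gamma$ is the integral of the system's moment Lyapunov exponent over $[0,2]$. The required number of subsets is therefore superpolynomial in the inverse error. Local models of fixed polynomial degree in the older controls improve only the constant. The lower bounds also hold under any selection and training rule whose last update is at least a suitable multiple of $\sqrt{\log K}$ samples old.

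## 1 Introduction

Bilinear dynamics arise when the control is a flow or a conductance, as in heat exchange, ventilation and mixing. Finite-sample guarantees are now available for identifying such systems [2,3]. A widely used alternative to identifying one nonlinear model is to combine several simple ones, each responsible for part of the operating range [4,5,6].

Chasparis and Natschläger [1] automated this approach for online prediction. Their supervisor selects a partition of the input domain, and a model for each subset, by reinforcement learning. They proved convergence in probability to the best available selection, with memory and computation linear in the number of subsets. Since this guarantee is relative to a user-defined library, it leaves two questions open: a) *How small can the prediction error become when the partitions and models are chosen as well as possible?* and b) *Can a better selection or training rule overcome this limit?*

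We answer both questions for stable single-control, single-output systems that satisfy a generic irreducibility condition, under i.i.d. controls with a bounded density and white Gaussian disturbances and noise. For $K$ linear local models, each run separately on the data, we show that the optimal error in excess of the noise variance is
$$
\exp\Big\{-(2+o(1))\sqrt{\Gamma\log K}\Big\},\qquad \Gamma=-\int_0^2\Lambda(\theta)\,d\theta ,
$$
where $\Lambda$ is the moment Lyapunov exponent (cf. [13]). *This decays more slowly than every power of $K$, even for a known first-order system.* The law is unchanged if the local models depend arbitrarily on past outputs, past disturbances and a fixed number of recent controls. Polynomial dependence of fixed degree on the older controls changes only the constant, which we bound from both sides. No supervisor with sufficiently long evaluation intervals can beat the lower bounds.

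Piecewise approximation has been studied extensively for functions of finitely many variables, see, e.g., [7,8]. Closer to our setting, squared-logarithmic entropy is known for classes of exponentially decaying impulse responses [9]. Grids with $\exp\{O(\log^2(1/\delta))\}$ points are used in [10] to approximate systems with exponentially fading memory, and such grids already give the *order* of our upper bound. Sharp quantization asymptotics are known for large classes of Gaussian processes [11]. In contrast with these results, a) our lower bound holds for each individual finite-dimensional system satisfying the assumptions, b) it allows arbitrary measurable subsets and local models that use the measured outputs, and c) it identifies the constant for a non-Gaussian impulse response generated by random matrix products.

Section 2 formulates the problem and Section 3 constructs a predictor. Section 4 states the results and applies them to a ventilated zone. Section 5 contains the proofs, and Section 6 concludes.

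*Notation:*

- $\|\cdot\|$ is the Euclidean norm or the induced matrix norm;
- $|E|$ is the Lebesgue measure of a set $E$, and all sets and maps are Borel;
- $\partial_k$ is the derivative in the $k$th variable, and $\Delta_vf(z)\doteq f(z+v)-f(z)$;
- logarithms are natural, and $\log_+x\doteq\max\{0,\log x\}$.

## 2 Framework & Objective

### 2.1 Framework

We consider the dynamics of [1] with one control and one output,
$$
\dot x=\mathbf Ax+u(\mathbf Bx+\mathbf D_1d)+\mathbf Dd,\qquad y=\mathbf Cx .
$$
Here $x\in\mathbb R^n$, and $d$ is a vector of measured disturbances. The control ranges over a compact interval, which we rescale to $[0,1]$. Holding $u$ and $d$ constant over sampling periods of length $T_s>0$, and adding measurement noise, gives
$$
x(t+1)=\mathbf F(u(t))x(t)+\mathbf G(u(t))d(t),\qquad y(t)=\mathbf Cx(t)+e(t), \tag{1}
$$
where
$$
\mathbf M(u)\doteq\mathbf A+u\mathbf B,\qquad \mathbf F(u)\doteq e^{T_s\mathbf M(u)},\qquad \mathbf G(u)\doteq\int_0^{T_s}e^{s\mathbf M(u)}ds\,(\mathbf D+u\mathbf D_1).
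$$
Write $\Phi_k\doteq\mathbf F(u_1)\cdots\mathbf F(u_k)$, with $\Phi_0=\mathbf I$.

**Assumption 2.1 (Stability).** *There are $C_0$ and $\varrho\in(0,1)$ such that $\|\Phi_k\|\le C_0\varrho^k$ for all $k$ and all $u_1,\dots,u_k\in[0,1]$.*

**Assumption 2.2 (Excitation).** *The variables $u(t),d(t),e(t)$, $t\in\mathbb Z$, are mutually independent. The controls have a common bounded density on $[0,1]$, $d(t)\sim\mathcal N(0,\mathbf I)$, and $e(t)\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$.*

We work with the stationary solution and predict $y(0)$. Subscripts denote lags, so that $u_k=u(-k)$ and $\mathbf u=(u_1,u_2,\dots)$, and similarly for $\mathbf d$ and $\mathbf y$. Then $y(0)=y^\circ+e(0)$, where
$$
y^\circ=\sum_{k\ge1}h_k(\mathbf u)\,d_k,\qquad h_k(\mathbf u)\doteq\mathbf C\Phi_{k-1}\mathbf G(u_k). \tag{2}
$$
The *excess error* of a prediction $\hat y$ made from the past is
$$
\mathbb E(\hat y-y(0))^2-\sigma^2=\mathbb E(\hat y-y^\circ)^2.
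$$

### 2.2 Questions

Some restriction on the local models is necessary, since the single model (2) has zero excess error.

**Definition 1 (Local models).** *Let $q,w\ge0$ be integers. A local model of type $(q,w)$ is a map*
$$
S(\mathbf u,\mathbf d,\mathbf y)=S^0(\mathbf u)+S^1(\mathbf u,\mathbf d,\mathbf y),
$$
*where $S^0$ is arbitrary and, for every $L$, $S^1$ is a polynomial of total degree at most $q$ in $(u_{w+1},\dots,u_{w+L})$ when its other arguments are fixed.*

Type $(0,0)$ includes ARX, ARMAX, output-error and linear state-space predictors of any order. Type $(0,w)$ also includes every nonlinear regression on the past outputs, the past disturbances and the last $w$ controls. Type $(q,w)$ further includes Volterra models of degree $q$ in the controls, with any memory.

A *switched predictor* consists of a partition of $[0,1]^{\mathbb N}$ and a local model $S_\alpha$ for each subset $\alpha$. It predicts
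$$
\hat y=S_\alpha(\mathbf u,\mathbf d,\mathbf y)\quad\text{when }\mathbf u\in\alpha .
$$
This is the architecture of [1, Section 3.2], except that the subset there is determined by $u_1$ alone. Let $\mathcal E_{q,w}(K)$ be the infimum of the excess error over switched predictors with at most $K$ subsets and local models of type $(q,w)$.

**Question 2.1.** How fast does $\mathcal E_{q,w}(K)$ tend to zero?

**Question 2.2.** Can a supervisor that periodically reselects the partition and retrains the models obtain a better rate?

### 2.3 Motivation: a ventilated zone

Consider a well-mixed zone with temperature $x$, supplied with air of temperature $d$ at flow rate $\gamma+u$, where $\gamma>0$:
$$
\dot x=(\gamma+u)(d-x),\qquad y=x. \tag{3}
$$
Here $\mathbf F(u)=e^{-T_s(\gamma+u)}$ and $\mathbf G=1-\mathbf F$. Divide $[0,1]$ into $K$ equal intervals, and let $\bar u_1$ be the midpoint of the interval containing $u_1$. If $\sigma=0$, the predictor $\mathbf F(\bar u_1)y_1+\mathbf G(\bar u_1)d_1$ has error $O(K^{-2})$.

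If $\sigma>0$, this predictor passes the noise in $y_1$ on to its output. Suppressing the noise requires older data, whose weights depend on older controls. We will see that no partition then restores a polynomial rate.

### 2.4 Objective

We seek answers in terms of a quantity determined by the system and the control distribution. For $\theta\in[0,2]$, define
$$
\Lambda_k(\theta)\doteq\frac1k\log\mathbb E\|\Phi_k\|^\theta,\qquad \Lambda(\theta)\doteq\lim_{k\to\infty}\Lambda_k(\theta),\qquad \Gamma\doteq-\int_0^2\Lambda(\theta)\,d\theta .
$$
By subadditivity, the limit exists and equals $\inf_k\Lambda_k(\theta)$.

Let $e^\beta$ be the largest value of $\|\mathbf F(u)^{\pm1}\|$ on $[0,1]$. Since $|\log\|\Phi_k\||\le\beta k$, the functions $\Lambda_k$ and $\Lambda$ are $\beta$-Lipschitz, and they vanish at $0$. Hence $\Gamma$ is finite and $\Gamma_k\doteq-\int_0^2\Lambda_k\to\Gamma$. Assumption 2.1 gives $\Gamma\ge2\log(1/\varrho)>0$.

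## 3 Switched Prediction with Control-Dependent Resolution

### 3.1 Partition and model selection

Put $p\doteq q+1$ and fix a block length $b$ with $C_0\varrho^b\le1/2$. Define
$$
m_i\doteq\|\mathbf F(u_{(i-1)b+1})\cdots\mathbf F(u_{ib})\|,\qquad a_k\doteq\prod_{i\ge1:\ ib<k}m_i .
$$
Then $1=a_1\ge a_2\ge\dots>0$. The weight $a_k$ bounds, up to a constant, the influence of lag $k$ on the output.

> **Algorithm 1.** *Partition and Model Selection*
>
> Set $H=\lceil(\log K)^{2/3}\rceil$ and $\mathcal B=\log K-H\log(2H)$, where $K$ is large enough that $\mathcal B>0$.
>
> 1. (***coarse partition***) Divide the range $[0,1]^H$ of $(u_1,\dots,u_H)$ into $H^H$ cubes of side $1/H$. In each cube, let $\bar a_k$ be the value of $a_k$ at the centre.
> 2. (***allocation***) In each cube, let $\tau>0$ solve $\sum_{k\le H}\log_+(\bar a_k/\tau)=p\mathcal B$.
> 3. (***refinement***) Divide the $k$th side of the cube into $\lceil(\bar a_k/\tau)^{1/p}\rceil$ equal parts. The resulting boxes define the subsets.
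> 4. (***models***) On each box predict $\hat y=\sum_{k\le H}\hat h_kd_k$, where $\hat h_k$ is the Taylor polynomial of $h_k$ of degree $q$ at the centre of the box.

### 3.2 Discussion

Step 2 is the reverse water-filling rule of quantization theory (cf. [11]). Here both the weights and the level $\tau$ depend on the control history. This dependence is what brings the whole curve $\Lambda$ into the error.

For $q=0$ the local models are finite impulse response filters. The construction uses the system matrices, as its purpose is to show what the best library can achieve.

## 4 Error Analysis

### 4.1 Assumptions

The lower bound requires that the control act on the dynamics and that the system not split into smaller ones.

**Assumption 4.1 (Irreducibility).** *The polynomial $\chi(\lambda,u)\doteq\det(\lambda\mathbf I-\mathbf A-u\mathbf B)$ depends on $u$ and is irreducible in $\mathbb C[\lambda,u]$. Moreover, $\mathbf C\ne0$ and $(\mathbf D,\mathbf D_1)\ne0$.*

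The condition on $\chi$ holds for every first-order system with $\mathbf B\neq0$. It also holds for thermal networks with one controlled conductance, in which $\mathbf A$ is symmetric, $\mathbf B=-\mathbf b\mathbf b^{\mathrm T}$, and $(\mathbf A,\mathbf b)$ is controllable. Indeed, in that case
$$
\chi=\det(\lambda\mathbf I-\mathbf A)+u\,\mathbf b^{\mathrm T}\operatorname{adj}(\lambda\mathbf I-\mathbf A)\mathbf b
$$
has degree one in $u$, and its two coefficients are coprime by minimality. Since reducible homogeneous forms of degree $n$ form an algebraic set, this example also shows that the condition holds for almost every $(\mathbf A,\mathbf B)$.

### 4.2 Optimal error

From now on, let $\nu\doteq2^{q+1}-1$.

**Theorem 1 (Optimal error).** *Let Assumptions 2.1, 2.2 and 4.1 hold, and fix $q,w\ge0$. As $K\to\infty$,*
$$
\exp\Big\{-(2+o(1))\sqrt{\nu\,\Gamma\log K}\Big\}\le\mathcal E_{q,w}(K)\le\exp\Big\{-(2-o(1))\sqrt{(q+1)\Gamma\log K}\Big\}.
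$$
*In particular,*
$$
\mathcal E_{0,w}(K)=\exp\Big\{-(2+o(1))\sqrt{\Gamma\log K}\Big\},
$$
*and linear local models attain this rate.*

Equivalently, for $q=0$ the least number $K(\delta)$ of subsets needed for excess error $\delta$ satisfies
$$
\log K(\delta)=(1+o(1))\,\frac{\log^2(1/\delta)}{4\Gamma},\qquad\delta\to0 .
$$
This answers Question 2.1. The next theorem addresses Question 2.2.

**Theorem 2 (Supervised predictors).** *Under the same assumptions, let $L_K\doteq\lceil2\sqrt{\nu\log K/\Gamma}\,\rceil$. Suppose that a partition into at most $K$ subsets, and local models of type $(q,w)$, are chosen by any measurable rule from the samples of lag greater than $w+L_K$ and an independent random seed. Then the excess error is at least*
$$
\exp\Big\{-(2+o(1))\sqrt{\nu\,\Gamma\log K}\Big\},
$$
*where the $o(1)$ term does not depend on the rule.*

Both theorems are proved in Section 5.

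**Corollary 1.** *Under the same assumptions, consider a supervisor that reselects and retrains once every $N$ samples, using models of type $(q,w)$. Let $\delta$ be its excess error averaged over an evaluation interval.*

*(a) If its partitions have at most $K$ subsets and $N\ge2(w+L_K)$, then $\delta$ satisfies the lower bound of Theorem 2.*

*(b) There are $N_0$ and $\delta_0>0$, depending only on the system, the excitation and $(q,w)$, with the following property. If $N\ge N_0$ and the partitions depend only on $u_1$, as in [1], then $\delta\ge\delta_0$ for every number of subsets.*

*Proof.* In (a), Theorem 2 applies to at least half of the predictions in the interval. In (b), the whole switched predictor is a single local model of type $(q,\max\{w,1\})$. Apply (a) for this type with one sufficiently large, fixed $K$. ∎

### 4.3 Evaluation

For the zone (3) with uniformly distributed controls, direct integration gives
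$$
\Gamma=T_s(2\gamma+1)-\int_0^2\log\frac{\sinh(T_s\theta/2)}{T_s\theta/2}\,d\theta .
$$
Here $\Lambda$ is strictly convex, so $-\Lambda(2)<\Gamma<-2\Lambda'(0)$. Thus neither the mean-square decay rate nor the almost-sure decay rate of $\|\Phi_k\|^2$ gives the correct constant.

For this system we can also close the gap in Theorem 1 when $q=1$. This case covers models driven by products of a control with outputs or disturbances, with unlimited memory.

**Proposition 1 (Ventilated zone).** *For the system (3), under Assumption 2.2 and for every fixed $w$,*
$$
\mathcal E_{1,w}(K)=\exp\Big\{-(2+o(1))\sqrt{2\Gamma\log K}\Big\}.
$$

### 4.4 Discussion

The costs in [1, Section 3.6] are linear in the number of subsets. Corollary 1 relates that number to accuracy. Refining a partition of the current control leaves a positive error. Partitioning the history removes this error, but needs superpolynomially many subsets. The leading constant does not depend on $\sigma>0$, although the value of $K$ at which the asymptotics set in does.

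The obstruction disappears if the local models share a state. Round each control to the midpoint $\bar u(t)$ of one of $K$ equal intervals, and run
$$
\hat x(t+1)=\mathbf F(\bar u(t))\hat x(t)+\mathbf G(\bar u(t))d(t).
$$
By the perturbation estimate (8) below, $\mathbf C\hat x$ has excess error $O(K^{-2})$. This predictor lies outside the class of Section 2.2, because its state retains the effect of all earlier switches.

## 5 Technical Derivation

The letter $C$ denotes constants that depend only on the system, the excitation, $q$ and $w$. A subscript indicates an additional dependence. Recall that $p=q+1$ and $\nu=2^p-1$.

For integers $b,L\ge1$, put $\theta_i\doteq2(1-ib/L)$. Comparing a Riemann sum with its integral gives, for $\psi=\Lambda$ or $\psi=\Lambda_b$,
$$
\Big|\,b\sum_{1\le i<L/b}\psi(\theta_i)-\frac L2\int_0^2\psi\,\Big|\le C_b. \tag{4}
$$

We use the following two published facts.

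**(F1)** *Sublevel sets* (see [15]). If $f$ is smooth and $|f^{(j)}|\ge\eta>0$ on an interval, with $j\ge1$, then the subset of the interval where $|f|\le\delta$ has measure at most $C_j(\delta/\eta)^{1/j}$.

**(F2)** *Uniform finiteness* [16]. Let $g_1,\dots,g_r$ be real-analytic on $\mathbb R$, and let $I$ be a compact interval. The number of isolated solutions $z\in[0,1]$ of $\sum_i s_ig_i(z+t_i)=s_0$ is bounded uniformly over $s_0,\dots,s_r\in\mathbb R$ and $t_1,\dots,t_r\in I$. This is the uniform bound on the number of connected components in a finitely subanalytic family of sets.

### 5.1 The upper bound

**Proposition 2 (Error of Algorithm 1).** *For fixed $b$, Algorithm 1 uses at most $K$ subsets and has excess error at most $\exp\{-(2-o(1))\sqrt{p\Gamma_b\log K}\}$.*

*Proof.* Since $\lceil x\rceil\le2\max\{1,x\}$, the number of boxes is at most $H^H2^He^{\mathcal B}=K$.

Each $m_i$ is Lipschitz and at least $e^{-\beta b}$, so $\log m_i$ is Lipschitz. Within a coarse cube, each of the $H$ coordinates varies by at most $1/H$. Hence $C_b^{-1}\le a_k/\bar a_k\le C_b$ on that cube.

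Every partial derivative of $h_k$ of order $p$ has norm at most $C_ba_k$. To see this, split $\Phi_{k-1}$ into blocks of length $b$. At most $p$ complete blocks are differentiated, and the derivative of block $i$ has norm at most $C_bm_i$. The other complete blocks have norm $m_i$. The incomplete block, $\mathbf G(u_k)$ and their derivatives are bounded.

Since $\bar a_j\ge\bar a_k$ for $j\le k$, the first $k$ sides of a box have total length at most $(\tau/\bar a_k)^{1/p}$. Taylor's theorem gives $\|h_k-\hat h_k\|\le C_b\tau$. By (2), the excess error is at most
$$
C_bH\,\mathbb E\tau^2+C\varrho^{2H}.
$$

If $L\in\{1,\dots,H\}$ is the number of indices $k\le H$ with $\bar a_k>\tau$, then $\tau=e^{-p\mathcal B/L}\big(\prod_{k\le L}\bar a_k\big)^{1/L}$. For each deterministic $L$, independence and (4) give
$$
\mathbb E\Big(\prod_{k\le L}a_k\Big)^{2/L}=\prod_{1\le i<L/b}\mathbb E\,m_i^{\theta_i}\le C_be^{-\Gamma_bL/2}.
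$$
Therefore
$$
\mathbb E\tau^2\le C_b\sum_{L=1}^He^{-2p\mathcal B/L-\Gamma_bL/2}\le C_bH\,e^{-2\sqrt{p\Gamma_b\mathcal B}} .
$$
The claim follows because $\mathcal B\sim\log K$, $\log H=o(\sqrt{\log K})$ and $H/\sqrt{\log K}\to\infty$. ∎

### 5.2 Consequences of irreducibility

Choose a column $\mathbf b(u)$ of $\mathbf D+u\mathbf D_1$ that is not identically zero, and let $g(u)$ be the corresponding column of $\mathbf G(u)$. Both $\mathbf F$ and $g$ are entire functions of $u$.

**Proposition 3 (Nondegeneracy).**

*(a) No nonzero proper subspace of real row vectors is invariant under $\mathbf F(u)$ for all $u$ in the support of the control distribution.*

*(b) For every real row vector $c\ne0$, the function $cg(u)$ is not a polynomial.*

*Proof.* By Gauss's lemma, $\chi$ is irreducible over $\mathbb C(u)$. Hence on some disc its roots $\lambda_1(u),\dots,\lambda_n(u)$ are distinct analytic functions.

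No root is constant, since otherwise $\chi=\lambda-\lambda_i$ would not depend on $u$. No difference $\lambda_i-\lambda_j$ with $i\ne j$ equals a constant $s$. Otherwise $\chi(\lambda+s,u)$ and $\chi(\lambda,u)$ would both be the minimal polynomial of $\lambda_j$, and their coefficients of $\lambda^{n-1}$ would give $s=0$. Passing to a smaller disc, we may assume that the $\lambda_i$ do not vanish and that the numbers $e^{T_s\lambda_i}$ are distinct.

(a) By analyticity, the complexification of an invariant subspace is invariant under $\mathbf F(u)$ for every $u\in\mathbb C$. On the disc, $\mathbf M(u)$ is a polynomial in $\mathbf F(u)$, by Lagrange interpolation. So the subspace is invariant under $\mathbf A$ and $\mathbf B$. If it were nonzero and proper, $\chi$ would factor.

(b) Let $\Pi_i$ be the spectral projections of $\mathbf M$. Their entries lie in the field $\mathbb K\doteq\mathbb C(u,\lambda_1,\dots,\lambda_n)$, which is closed under differentiation. We have
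$$
cg=\sum_{i=1}^n\frac{c\,\Pi_i\mathbf b}{\lambda_i}\big(e^{T_s\lambda_i}-1\big).
$$
As $\chi$ is irreducible, the vectors $\mathbf M^j\mathbf b$ span $\mathbb C(u)^n$. Thus the functions $c\,\Pi_i\mathbf b$ are not all zero.

It remains to show that $1,e^{T_s\lambda_1},\dots,e^{T_s\lambda_n}$ are linearly independent over $\mathbb K$. We recall the classical argument, which goes back to Liouville. Take a shortest linear relation and divide it by one of its terms. This gives $1+\sum_js_je^{\psi_j}=0$, with nonzero $s_j\in\mathbb K$ and nonconstant $\psi_j\in\mathbb K$. Differentiating gives a shorter relation, whose coefficients must all vanish. Hence $d\psi_j=-ds_j/s_j$. On the compact Riemann surface of $\mathbb K$, the left side has a pole of order at least two, whereas the right side has only simple poles. This is a contradiction. ∎

**Proposition 4 (Uniform moments).** *There are $\kappa\in(0,1]$ and $\zeta>0$ such that, for all unit row vectors $c$, all $k\ge1$ and all $\theta\in[0,2]$,*
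$$
\mathbb E\|c\,\Phi_k\|^\theta\ge\kappa\,e^{k\Lambda(\theta)},\qquad\mathbb E\,|cg^{(p)}(u_1)|^{-\zeta}\le C. \tag{5}
$$

*Proof.* The first bound follows from a standard irreducibility argument (cf. [17]). The spans of the vectors $c\,\Phi_i$, $i\le j$, with controls in the support, grow with $j$ until they become invariant. By Proposition 3(a), they fill the whole space at $j=n-1$. By compactness, there is $\kappa_0>0$ with
$$
\sum_{j=0}^{n-1}\mathbb E\min\{1,\|c\,\Phi_jX\|^2\}\ge\kappa_0
$$
for all unit $c$ and all matrices $X$ of norm one. Take for $X$ a normalized independent copy of $\Phi_k$. Since $x^\theta\ge\min\{1,x^2\}$ for $x>0$,
$$
ne^{2n\beta}\,\mathbb E\|c\,\Phi_k\|^\theta\ge\sum_{j=0}^{n-1}\mathbb E\|c\,\Phi_{j+k}\|^\theta\ge\kappa_0\,\mathbb E\|\Phi_k\|^\theta\ge\kappa_0e^{k\Lambda(\theta)}.
$$

For the second bound, Proposition 3(b) shows that at each pair $(c,u)$ some derivative $cg^{(p+j)}(u)$ with $j\ge1$ is nonzero. It stays bounded away from zero on a product neighborhood of that pair. Cover the product of the unit sphere and $[0,1]$ by finitely many such neighborhoods. By (F1) and the bounded density, there is $\zeta>0$ with $\mathbb P[|cg^{(p)}(u_1)|\le\delta]\le C\delta^{2\zeta}$, uniformly in $c$. Integrating this bound proves the claim. ∎

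Fix $u_1,\dots,u_w$ and put $c_0\doteq\mathbf C\Phi_w$, so that $C^{-1}\le\|c_0\|\le C$. Write $z=(u_{w+1},\dots,u_{w+L})$, and define
$$
c_k(z)\doteq c_0\mathbf F(z_1)\cdots\mathbf F(z_k),\qquad f_k(z)\doteq c_{k-1}(z)g(z_k),\qquad J(z)\doteq\prod_{k=1}^L|\partial_k^pf_k(z)| .
$$
The function $f_k$ is an entry of $h_{w+k}$ and depends only on $z_1,\dots,z_k$. Stability gives $J\le C^L$. All estimates below are uniform in $u_1,\dots,u_w$.

The next moment is of the kind that appears in Zador's quantization formula [12].

**Proposition 5 (Moment of $J$).** *As $L\to\infty$, $\ \mathbb EJ^{2/L}\ge e^{-\Gamma L/2-o(L)}$.*

*Proof.* Write $J=WV$, where
$$
W\doteq\prod_{k=0}^{L-1}\|c_k\|,\qquad V\doteq\prod_{k=1}^L\frac{|c_{k-1}g^{(p)}(z_k)|}{\|c_{k-1}\|}.
$$
Fix $b$. Since $\|c_k\|\ge e^{-\beta b}\|c_{b\lfloor k/b\rfloor}\|$,
$$
W^{2/L}\ge C_b^{-1}\prod_{1\le i<L/b}\Big(\frac{\|c_{ib}\|}{\|c_{(i-1)b}\|}\Big)^{\theta_i}.
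$$
Take conditional expectations block by block, starting from the last. By (5) and (4),
$$
\mathbb EW^{2/L}\ge C_b^{-1}\kappa^{L/b}e^{-\Gamma L/2}.
$$
As $b$ is arbitrary, $\mathbb EW^{2/L}\ge e^{-\Gamma L/2-o(L)}$.

Successive conditioning in (5) also gives $\mathbb EV^{-\zeta}\le C^L$. Thus $\mathbb P[V<e^{-L^{3/2}}]\le C^Le^{-\zeta L^{3/2}}$. Since $W^{2/L}\le C$,
$$
\mathbb EJ^{2/L}\ge e^{-2\sqrt L}\Big(\mathbb EW^{2/L}-C^{L+1}e^{-\zeta L^{3/2}}\Big),
$$
and the claim follows. ∎

### 5.3 Flat sets have small volume

Call $E\subset[0,1]^L$ *$\varepsilon$-flat* if
$$
|\Delta_{v^p}\cdots\Delta_{v^1}f_k(z)|\le\varepsilon,\qquad k=1,\dots,L,
$$
whenever all the points $z^\omega\doteq z+\sum_i\omega_iv^i$, $\omega\in\{0,1\}^p$, lie in $E$.

We bound the volume of such sets by Weyl differencing and the counting of parallelepipeds (cf. [14,15]). The dimension $L$ grows with $K$, so all losses must be of size $e^{o(L^2)}$.

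**Proposition 6 (Volume bound).** *Fix $a>0$ and let $L\ge2$. Suppose that $E$ is $\varepsilon$-flat, $|E|\ge\mu$, and $J\ge J_0$ on $E$, where $\mu,J_0\ge e^{-aL^2}$. Then*
$$
\mu^{\nu}J_0\le e^{C_aL\log L}\,\varepsilon^L. \tag{6}
$$

*Proof.* Start from $E_0=E$ and $\mu_0=\mu$. For $j=1,\dots,p$ we construct $v^j\in[-1,1]^L$, a set $E_j\subset E_{j-1}\cap(E_{j-1}-v^j)$, and numbers $\mu_j,J_j>0$ such that
$$
|E_j|\ge\mu_j,\qquad\prod_{k=1}^L\big|\partial_k^{p-j}\Delta_{v^j}\cdots\Delta_{v^1}f_k\big|\ge J_j\quad\text{on }E_j. \tag{7}
$$
By hypothesis, (7) holds for $j=0$. Assume it for some $j<p$, and put
$$
\phi_k\doteq\partial_k^{p-j-1}\Delta_{v^j}\cdots\Delta_{v^1}f_k,\qquad\phi\doteq(\phi_1,\dots,\phi_L).
$$
The map $\phi$ has three properties on $E_j$.

- Since $\phi_k$ depends only on $z_1,\dots,z_k$, the Jacobian matrix is triangular. By (7), its determinant is at least $J_j$ in absolute value.
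- All the shifted points in the definition of $\phi_k$ lie in $E$. By stability, $|\phi_k|\le M$ for a constant $M$ independent of $k$ and $L$.
- The map is at most $n_0^L$-to-one, for a constant $n_0$. Indeed, for fixed $z_1,\dots,z_{k-1}$, the function $z_k\mapsto\phi_k$ is a linear combination of boundedly many translates of the entries of $g^{(p-j-1)}$, with shifts in $[-p,p]$. By (F2), it takes each value at no more than $n_0$ points of $[0,1]$ where $\partial_k\phi_k\ne0$. Now solve for $z_1,z_2,\dots$ in turn.

For every $s>0$, Markov's inequality gives
$$
\Big|\Big\{t\in[-2M,2M]^L:\prod_k|t_k|<s\Big\}\Big|\le s^{1-1/L}\Big(\int_{-2M}^{2M}|t|^{-1+1/L}dt\Big)^L=2M(2L)^Ls^{1-1/L}.
$$
Define
$$
J_{j+1}\doteq\Big(\frac{\mu_jJ_j}{4M(2Ln_0)^L}\Big)^{L/(L-1)},\qquad\mu_{j+1}\doteq2^{-L-1}\mu_j^2 .
$$
Fix $z\in E_j$. By the area formula and the three properties, the points $z'\in E_j$ with $\prod_k|\phi_k(z')-\phi_k(z)|<J_{j+1}$ have measure at most
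$$
n_0^LJ_j^{-1}\cdot2M(2L)^LJ_{j+1}^{1-1/L}=\mu_j/2 .
$$
So the pairs $(z,z')\in E_j^2$ for which this product is at least $J_{j+1}$ have measure at least $\mu_j^2/2$. By Fubini's theorem, there is a value $v^{j+1}\in[-1,1]^L$ of $z'-z$ for which the corresponding set $E_{j+1}$ of points $z$ has measure at least $\mu_{j+1}$. This is (7) for $j+1$.

By induction, $\log\mu_j$ and $\log J_j$ are at least $-C_aL^2$. It follows that
$$
J_{j+1}\ge\mu_jJ_je^{-C_aL\log L},\qquad\mu_j\ge\mu^{2^j}e^{-CL}.
$$
Thus $J_p\ge\mu^{1+2+\dots+2^{p-1}}J_0e^{-C_aL\log L}$. Finally, $E_p$ is nonempty, and for $z\in E_p$ all the points $z^\omega$ lie in $E$. Flatness and (7) give $J_p\le\varepsilon^L$. ∎

### 5.4 Accurate prediction implies flatness

Suppose that the partition and the models are chosen from samples of lag greater than $w+L$ and an independent seed. Condition on the seed, on all controls, disturbances and noises of those lags, and on $u_1,\dots,u_w$. This fixes the partition, the models and the state $\xi\doteq x(-w-L)$.

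The stationary state has a finite second moment. Hence there is a constant $X_0$ such that $\|\xi\|\le X_0$ with probability at least $1/2$. We work on this event.

The remaining controls $z=(u_{w+1},\dots,u_{w+L})$ keep their original distribution, and the partition induces a partition of $[0,1]^L$ into at most $K$ subsets. Let $Q_z$ be the conditional law of $(d_k,y_k)_{k\le w+L}$ given $z$, and let
$$
R(z)\doteq\int(\hat y-y^\circ)^2dQ_z,\qquad y^\circ=\sum_{k\le w+L}h_kd_k+\mathbf C\Phi_{w+L}\,\xi .
$$

The next proposition uses Le Cam's method of overlapping distributions. It is the step that needs $\sigma>0$.

**Proposition 7 (Flatness).** *The following holds for all sufficiently large $L$, uniformly in the conditioning. If $E$ lies in one subset of the partition and in a cube of side $1/L$, and $R\le\varepsilon^2$ on $E$, then $E$ is $2^{p+3}\varepsilon$-flat.*

*Proof.* Let $x$ and $x'$ be trajectories that start from $\xi$, have the same disturbances, and have controls $u,u'$ differing by at most $\eta$. Their difference satisfies
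$$
(x-x')(t+1)=\mathbf F(u)(x-x')(t)+\big(\mathbf F(u)-\mathbf F(u')\big)x'(t)+\big(\mathbf G(u)-\mathbf G(u')\big)d(t).
$$
By stability, $\mathbb E\|x'(t)\|^2\le C$. The forcing term therefore has $L^2$ norm at most $C\eta$. Using stability again,
$$
\mathbb E\|x(t)-x'(t)\|^2\le C\eta^2. \tag{8}
$$
Given the disturbances, the outputs are Gaussian with covariance $\sigma^2\mathbf I$. So for $z,z'\in E$, the Kullback–Leibler divergence between $Q_z$ and $Q_{z'}$ is at most $C(w+L)/(\sigma^2L^2)$. By Pinsker's inequality, their total variation distance is at most $2^{-p-1}$ for large $L$.

Now suppose that all the points $z^\omega$ lie in $E$. Let $Q_*$ be the measure whose density is the minimum of the densities of the $Q_{z^\omega}$. Its mass is at least $1-2^p\,2^{-p-1}=1/2$. Consider the following function of the disturbances and outputs:
$$
Z\doteq\sum_\omega(-1)^{p-|\omega|}\big[y^\circ(z^\omega,\mathbf d)-\hat y(z^\omega,\mathbf d,\mathbf y)\big].
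$$
By the Cauchy–Schwarz inequality and $Q_*\le Q_{z^\omega}$, we have $\int Z^2dQ_*\le4^p\varepsilon^2$.

The same local model is used at every $z^\omega$. Its part $S^1$ has degree less than $p$ in $z$, so it cancels in $Z$. The part $S^0$ and the term containing $\xi$ contribute a constant. Thus
$$
Z=\text{const}+\sum_{k\le w+L}\big(\Delta_{v^p}\cdots\Delta_{v^1}h_k(z)\big)d_k .
$$
Under $Q_z$, this variable is Gaussian with variance $s^2=\sum_k\|\Delta_{v^p}\cdots\Delta_{v^1}h_k(z)\|^2$. Whatever its mean,
$$
Q_*[|Z|<s/4]\le Q_z[|Z|<s/4]\le1/4.
$$
Hence $\int Z^2dQ_*\ge s^2/64$, and so $s\le2^{p+3}\varepsilon$. The claim follows because $f_k$ is an entry of $h_{w+k}$. ∎

### 5.5 Proof of Theorems 1 and 2

The upper bound of Theorem 1 follows from Proposition 2 and $\Gamma_b\to\Gamma$, since the models of Algorithm 1 are of type $(q,w)$ for every $w$. The lower bound is the special case of Theorem 2 in which the rule is constant. It remains to prove Theorem 2.

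Take $L=L_K$, so that $\log K\le CL^2$, and condition as in Section 5.4. Put
$$
\mu\doteq K^{-1}e^{-L^{3/2}},\qquad r\doteq K^{-\nu/L}e^{-2\nu\sqrt L},
$$
and let
$$
\mathcal Z\doteq\big\{z:\ R(z)\le r^2J(z)^{2/L},\ \ J(z)\ge e^{-\Gamma L^2}\big\}.
$$

(A) *The set $\mathcal Z$ has very small probability.* Split it according to the subset of the partition, a grid of $L^L$ cubes of side $1/L$, and the value of $\lfloor\log J\rfloor$. Since $J\le C^L$, there are at most $CKL^{L+2}$ pieces.

On a piece $E$ we have $J_0\le J<eJ_0$ for some $J_0\ge e^{-\Gamma L^2-1}$. By Proposition 7, $E$ is $\varepsilon$-flat with $\varepsilon=2^{p+3}r(eJ_0)^{1/L}$. If $|E|\ge\mu$, then (6) gives
$$
K^{-\nu}e^{-\nu L^{3/2}}\le e^{CL\log L}K^{-\nu}e^{-2\nu L^{3/2}},
$$
which is false for large $L$. So every piece has measure less than $\mu$. The density of $z$ is at most $C^L$, and therefore, for large $L$,
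$$
\mathbb P[z\in\mathcal Z]\le C^{L+1}L^{L+2}e^{-L^{3/2}}\le e^{-L^{3/2}/2}.
$$

(B) *The remaining histories give the required error.* Since $J^{2/L}\le C$, part (A) and Proposition 5 imply
$$
\mathbb ER(z)\ge r^2\Big(\mathbb EJ^{2/L}-e^{-2\Gamma L}-Ce^{-L^{3/2}/2}\Big)\ge\exp\Big\{-\frac{2\nu\log K}L-\frac{\Gamma L}2-o(L)\Big\}.
$$
For $L=L_K$, both $2\nu\log K/L$ and $\Gamma L/2$ equal $(1+o(1))\sqrt{\nu\Gamma\log K}$. The estimate is uniform over the conditioning on $\{\|\xi\|\le X_0\}$, an event of probability at least $1/2$. Averaging proves Theorem 2. ∎

### 5.6 Proof of Proposition 1

The system (3) satisfies Assumptions 2.1 and 4.1, so the upper bound follows from Theorem 1. Section 5.5 used the particular value of $\nu$ only through (6). It therefore suffices to prove (6) with exponent $2$ in place of $\nu$, when $p=2$.

For (3) we have $c_k\in(0,1]$, $f_k=c_{k-1}-c_k$ and $J=T_s^{2L}\prod_{k=1}^Lc_k$. Since $c_k=c_0-\sum_{j\le k}f_j$, the second differences of $c_k$ over parallelograms with vertices in $E$ are at most $L\varepsilon$ in absolute value. Moreover,
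$$
\Delta_vc_k=\eta_kc_k,\qquad\eta_k\doteq e^{-T_s(v_1+\dots+v_k)}-1 .
$$
Hence $c_k$ varies by at most $\min\{1,L\varepsilon/|\eta_k|\}$ on $E\cap(E-v)$.

The map $z\mapsto(c_1,\dots,c_L)$ is injective, and its Jacobian determinant has absolute value $T_s^{-L}J$. Using $\min\{1,x\}\le x^{1-1/L}$, we obtain
$$
|E\cap(E-v)|\le T_s^LJ_0^{-1}\prod_{k=1}^L\big(L\varepsilon/|\eta_k|\big)^{1-1/L}.
$$
Integrate over $v\in[-1,1]^L$. The left side integrates to $|E|^2$. On the right, change variables to $s_k=v_1+\dots+v_k\in[-L,L]$, which preserves volume. Since $|\eta_k|\ge C^{-1}\min\{1,|s_k|\}$, each factor $|\eta_k|^{-1+1/L}$ has integral at most $CL$. Thus
$$
\mu^2J_0\le e^{CL\log L}\varepsilon^{L-1}.
$$
Raise this to the power $L/(L-1)$ and use $\mu,J_0\ge e^{-aL^2}$. The result is $\mu^2J_0\le e^{C_aL\log L}\varepsilon^L$, as required. ∎

## 6 Conclusions and Future Work

Under Assumptions 2.1, 2.2 and 4.1, we determined the logarithmic asymptotics of the best excess error of $K$ input-switched linear models. The same law holds for nonlinear models with a fixed control memory, and no supervisor with sufficiently long evaluation intervals improves it. A polynomial rate therefore requires leaving this class of predictors, for instance by letting the local models share a state.

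For local models of degree $q\ge1$, we determined the order $\sqrt{\log K}$ of the exponent but not, in general, its constant. The factors $q+1$ and $2^{q+1}-1$ in Theorem 1 differ, and we closed this gap only for the ventilated zone with $q=1$. Systems with several controls, and controls generated by feedback, also remain to be treated.

## References

1. G. C. Chasparis and T. Natschläger, "Supervisory output prediction for bilinear systems by reinforcement learning," arXiv:1611.02052, 2016.
2. Y. Sattar, Y. Jedra, M. Fazel, and S. Dean, "Finite sample identification of partially observed bilinear dynamical systems," arXiv:2501.07652, 2025.
3. Y. Sattar, Y. Jedra, R. Strässer, F. Allgöwer, M. Fazel, and S. Dean, "Learning and control beyond linearity: Towards a non-asymptotic theory for bilinear systems," arXiv:2609.22338, 2026.
4. E. D. Sontag, "Nonlinear regulation: The piecewise linear approach," *IEEE Trans. Automat. Control*, vol. 26, 1981.
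5. R. Orjuela, B. Marx, J. Ragot, and D. Maquin, "Nonlinear system identification using heterogeneous multiple models," *Int. J. Appl. Math. Comput. Sci.*, vol. 23, 2013.
6. S. Paoletti, A. Lj. Juloski, G. Ferrari-Trecate, and R. Vidal, "Identification of hybrid systems: A tutorial," *Eur. J. Control*, vol. 13, 2007.
7. O. Davydov, O. Kozynenko, and D. Skorokhodov, "Optimal approximation order of piecewise constants on convex partitions," arXiv:1904.09005, 2019.
8. A. Duguet, S. U. Ngueveu, and F. Lamothe, "On the minimum number of linear pieces required to approximate nonlinear functions under an accuracy constraint," arXiv:2609.28794, 2026.
9. G. Zames and J. G. Owen, "A note on metric dimension and feedback in discrete time," *IEEE Trans. Automat. Control*, vol. 38, 1993.
10. Y. Pan, C. Hutter, and H. Bölcskei, "Metric-entropy limits on the approximation of nonlinear dynamical systems," arXiv:2407.01250, 2024.
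11. H. Luschgy and G. Pagès, "Sharp asymptotics of the functional quantization problem for Gaussian processes," *Ann. Probab.*, vol. 32, 2004.
12. S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*, Lecture Notes in Math. 1730, Springer, 2000.
13. L. Arnold, "A formula connecting sample and moment stability of linear stochastic systems," *SIAM J. Appl. Math.*, vol. 44, 1984.
14. W. T. Gowers, "A new proof of Szemerédi's theorem," *Geom. Funct. Anal.*, vol. 11, 2001.
15. A. Carbery, M. Christ, and J. Wright, "Multidimensional van der Corput and sublevel set estimates," *J. Amer. Math. Soc.*, vol. 12, 1999.
16. L. van den Dries, "A generalization of the Tarski–Seidenberg theorem, and some nondefinability results," *Bull. Amer. Math. Soc.*, vol. 15, 1986.
17. D.-J. Feng, "Lyapunov exponents for products of matrices and multifractal analysis. Part II: General matrices," *Israel J. Math.*, vol. 170, 2009.
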